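# SHARP LIMITS FOR RELAXING SEMI-MONOTONICITY IN VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The existence theory of variational inequalities for monotone operators goes back to Browder [4] and to Hartman and Stampacchia [12]. A multifunction $T$ is monotone when
$$\langle w-u,y-x\rangle\ge0$$
for every $w\in T(y)$ and *every* $u\in T(x)$. Bae, Kim and Tan [2] found that, for strongly compact values, it is enough that every $w$ admit *some* such $u$. These multifunctions are called semi-monotone. Up to sign, this is the relaxed one-sided Lipschitz condition with constant zero (see [17]). Kum [15, Theorem 4] extended their existence theorem to the sum of a semi-monotone $T$ and a monotone $M$.

We ask how far the remaining universal quantifier can be weakened. Semi-monotonicity compares the lower ends of the ranges of $\langle T(x),y-x\rangle$ and $\langle T(y),y-x\rangle$. We allow this comparison to fail by a fraction $\theta$ of the length of the second range. Thus $\theta=0$ is semi-monotonicity, and $\theta=1$ asks only for *some* $u$ and *some* $w$. Keeping the other hypotheses of Kum's theorem, we find the largest admissible $\theta$ in two situations.

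* If the values of $T$ have Minkowski asymmetry at most $s$, where $s\ge1$ is real, the largest admissible $\theta$ is $1/(1+s)$. For values of dimension at most $k$, it is $1/(k+1)$.
* If the domain is weakly compact and all the sets $T(x)-T(x)$ lie in one bounded subset of a $k$-dimensional subspace, it is $1/k$.

In particular, no $\theta>0$ is admissible for arbitrary compact values. Section 3 contains the existence theorems and Section 4 the matching counterexamples. The counterexamples are Lipschitz, have polytopes as values, and are defined on closed bounded convex subsets of a separable Hilbert space.

Other relaxations of monotonicity are of a different kind. Quasimonotonicity [1] is a sign condition and is not preserved by adding a monotone operator. Semibounded variation [7, 18] tolerates a defect that is $o(p(y-x))$ for a compact seminorm $p$, whereas our defect is of first order. Pseudomonotonicity in the sense of Brézis [3, 5] gives weakly sequentially closed solution sets, and we shall see that this can fail for every $\theta>0$. We know of no earlier determination of these thresholds.

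## 2. Preliminaries

Let $E$ be a real Hausdorff locally convex space, $E^*$ its dual, and $X\subset E$ a nonempty convex set. Throughout Sections 2 and 3, $T$ and $M$ are multifunctions from $X$ to $E^*$ with nonempty values, subject to Kum's assumptions:

**(H1)** $T$ has strongly compact values, and it is upper semicontinuous into the strong topology on every segment of $X$.

**(H2)** $M$ is monotone, and it is lower semicontinuous into the weak star topology on every segment of $X$.

For a compact set $C\subset E^*$ and $v\in E$, let $\mu(C,v)=\min_{w\in C}\langle w,v\rangle$, and let $\delta(C,v)=\max_{w\in C}\langle w,v\rangle-\mu(C,v)$ be the width. For $\theta\ge0$, put
$$[C,v]_\theta=\mu(C,v)+\theta\,\delta(C,v).$$
We call $T$ *$\theta$-semi-monotone* if
$$\mu(T(x),y-x)\le[T(y),y-x]_\theta\qquad(x,y\in X).$$
For example, if $g:R\to[0,\theta]$, then $T(x)=[g(x),g(x)+1]$ is $\theta$-semi-monotone. It is semi-monotone only when $g$ is nondecreasing.

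Set
$$\Gamma(x,v)=\sup_{f\in M(x)}\ \min_{w\in T(x)}\langle w+f,v\rangle .$$
A point $y\in X$ is a *solution* if $\Gamma(y,y-x)\le0$ for all $x\in X$. By homogeneity, the inequality then holds on the whole inward set of $X$ at $y$, as in [15]. If $T$ is $\theta$-semi-monotone, the monotonicity of $M$ gives
$$\Gamma(x,y-x)\le\langle f,y-x\rangle+[T(y),y-x]_\theta\quad\text{for every }f\in M(y).\tag{2.1}$$

For $1\le s\le\infty$, we say that $C$ has *asymmetry at most $s$* if some $c\in E^*$ satisfies
$$\langle c,v\rangle\ge[C,v]_{1/(1+s)}\qquad(v\in E).$$
For a finite-dimensional convex $C$ and finite $s$, this means $C-c\subset-s(C-c)$, which is Minkowski's definition. Every $C$ qualifies for $s=\infty$, and centrally symmetric sets qualify for $s=1$. By the Minkowski–Radon theorem (see [11]), a compact set of affine dimension at most $k$ has asymmetry at most $k$; one may take for $c$ the centroid of its convex hull.

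We write $co$ for the convex hull and $ri$ for the relative interior.

## 3. Two extensions of Kum's theorem

We use the following minimax inequality.

**THEOREM 1.** (Ding and Tan [6, Theorem 1]) *Let $X$ be a convex subset of a Hausdorff topological vector space, and let $\phi,\psi:X\times X\to R$. Assume that*

(i) *$\psi(x,x)\le0$ for all $x$;*

(ii) *each $\phi(x,\cdot)$ is lower semicontinuous on the compact subsets of $X$;*

(iii) *$co\{x:\phi(x,y)>0\}\subset\{x:\psi(x,y)>0\}$ for all $y$;*

(iv) *there are nonempty compact sets $K,L\subset X$, with $L$ convex, such that each $y\in X\setminus K$ has $\phi(x,y)>0$ for some $x\in co(L\cup\{y\})$.*

*Then some $\hat y\in K$ satisfies $\phi(x,\hat y)\le0$ for all $x\in X$.*

The next lemma isolates the part of Kum's proof that does not depend on semi-monotonicity.

**LEMMA 1.** (a) *For each $x\in X$, the function $y\mapsto\Gamma(x,y-x)$ is weakly lower semicontinuous on weakly compact subsets of $X$.*

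(b) *If $\Gamma(y,y-x)>0$ and $x_t=y+t(x-y)$, then $\Gamma(x_t,y-x_t)>0$ for all small $t>0$.*

*Proof.* (a) Since $T(x)$ is strongly compact, $\mu(T(x),\cdot)$ is, on each bounded set, a uniform limit of minima of finitely many continuous functionals. The contribution of $M(x)$ is a supremum of continuous functionals.

(b) Put $v=y-x$. Choose $f\in M(y)$ and $\epsilon>0$ with $\langle f,v\rangle+\mu(T(y),v)>2\epsilon$. For small $t$, (H1) gives $\mu(T(x_t),v)>\mu(T(y),v)-\epsilon$, and (H2) gives an $f_t\in M(x_t)$ with $\langle f_t,v\rangle>\langle f,v\rangle-\epsilon$. Hence $\Gamma(x_t,y-x_t)=t\,\Gamma(x_t,v)>0$. ∎

**THEOREM 2.** *Assume* (H1) *and* (H2). *Let every value of $T$ have asymmetry at most $s$, and let $T$ be $\theta$-semi-monotone with $\theta\le1/(1+s)$. Suppose that there are nonempty weakly compact sets $K,L\subset X$, with $L$ convex, such that each $y\in X\setminus K$ has $\Gamma(x,y-x)>0$ for some $x\in co(L\cup\{y\})$. Then $K$ contains a solution.*

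*Proof.* For each $y$, choose $f(y)\in M(y)$ and $c(y)\in E^*$ with $\langle c(y),v\rangle\ge[T(y),v]_\theta$ for all $v$. Define
$$\phi(x,y)=\Gamma(x,y-x),\qquad\psi(x,y)=\langle c(y)+f(y),y-x\rangle .$$
By (2.1), $\phi\le\psi$. Also $\psi$ is affine in $x$ and vanishes on the diagonal. By Lemma 1(a), Theorem 1 applies in the weak topology. The resulting point $\hat y$ is a solution by Lemma 1(b). ∎

**COROLLARY 1.** *Under the other hypotheses of Theorem 2, a solution exists if all values of $T$ have affine dimension at most $k$ and $\theta\le1/(k+1)$.*

When the values are parallel to one subspace, a different argument gives a larger range.

**THEOREM 3.** *Assume* (H1) *and* (H2), *and let $X$ be weakly compact. Suppose that all the sets $T(x)-T(x)$ lie in one bounded subset of a $k$-dimensional subspace of $E^*$, where $k\ge1$. If $T$ is $\theta$-semi-monotone with $\theta\le1/k$, then a solution exists.*

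*Proof.* Let $\pi:E\to R^k$ be evaluation against a basis of the subspace. There is a constant $C$ such that
$$\delta(T(x),v)\le C|\pi v|\qquad(x\in X,\ v\in E).\tag{3.1}$$
For $q\in Q:=\pi(X)$, let $X_q=X\cap\pi^{-1}(q)$, and let $Z_q$ be the set of solutions of the problem restricted to $X_q$.

By (3.1), $T$ is semi-monotone on $X_q$. Hence $Z_q\ne\emptyset$, by Theorem 2 with $\theta=0$ and $s=\infty$. By (2.1) and Lemma 1(b),
$$Z_q=\{y\in X_q:\Gamma(x,y-x)\le0\text{ for all }x\in X_q\}.$$
All elements of a given value of $T$ agree on $\ker\pi$. Therefore $Z_q$ is convex and weakly compact, and
$$\langle g,y-x\rangle\le0\quad\text{for }y\in Z_q,\ x\in X_q,\ g\in T(y)+M(y).\tag{3.2}$$

**Step 1.** *If $y_\alpha\in Z_{q_\alpha}$, $y_\alpha\to y$ weakly, and $q=\pi y\in ri\,Q$, then $y\in Z_q$.*

Choose $g_\alpha\in T(y_\alpha)+M(y_\alpha)$. By (2.1) and (3.1), for every $b\in X$,
$$\Gamma(b,y_\alpha-b)\le\langle g_\alpha,y_\alpha-b\rangle+\theta C|q_\alpha-\pi b|.\tag{3.3}$$
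Take a finite set $N\subset X$ such that $\pi(co\,N)$ is a neighbourhood of $q$ in $Q$. By (3.3) and Lemma 1(a), $\langle g_\alpha,y_\alpha-b\rangle$ is bounded below uniformly in $\alpha$ and $b\in N$. The same bound then holds for $b\in co\,N$.

Eventually we can write $q_\alpha=(1-\eta_\alpha)q+\eta_\alpha\pi b_\alpha$, where $b_\alpha\in co\,N$, $0\le\eta_\alpha<1$ and $\eta_\alpha\to0$. Let $x\in X_q$. Applying (3.2) to $(1-\eta_\alpha)x+\eta_\alpha b_\alpha\in X_{q_\alpha}$, we get
$$(1-\eta_\alpha)\langle g_\alpha,y_\alpha-x\rangle\le-\eta_\alpha\langle g_\alpha,y_\alpha-b_\alpha\rangle .$$
Thus $\limsup\langle g_\alpha,y_\alpha-x\rangle\le0$. Now (3.3) with $b=x$ and Lemma 1(a) give $\Gamma(x,y-x)\le0$, as required.

Suppose from now on that there is no solution on $X$.

**Step 2.** *There are a point $y\in Z_{\pi y}$ and finitely many points $x_i\in X$, $i\in I$, such that*
$$\Gamma(x_i,y-x_i)>0\quad(i\in I),\qquad0\in co\{\pi(y-x_i):i\in I\}.$$

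For each $y\in X$, there are $x\in X$ and $f\in M(y)$ with $\langle f,y-x\rangle+\mu(T(y),y-x)>0$. This inequality survives a small move of $x$ along a segment, so we may assume $\pi x\in ri\,Q$. Then $\pi x_t\in ri\,Q$ for $0<t\le1$. By Lemma 1, the relatively weakly open sets
$$U_x=\{y\in X:\Gamma(x,y-x)>0\},\qquad x\in X,\ \pi x\in ri\,Q,$$
cover $X$.

Choose a finite subcover $U_{x_1},\dots,U_{x_n}$ and a subordinate weakly continuous partition of unity $\beta_1,\dots,\beta_n$. Put
$$h(y)=\sum_i\beta_i(y)\,\pi x_i\in ri\,Q .$$
By Step 1, the multifunction $y\mapsto Z_{h(y)}$ has weakly closed graph. Its values are nonempty and convex, so the Fan–Glicksberg theorem [8, 10] gives a point $y\in Z_{h(y)}$. In particular $\pi y=h(y)$, and we take $I=\{i:\beta_i(y)>0\}$.

**Step 3.** *We derive a contradiction.*

The point $y$ of Step 2 is not a solution. Hence there are $x_0\in X$ and $f\in M(y)$ with $\mu(T(y)+f,y-x_0)>0$. For $j\in I\cup\{0\}$, put
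$$v_j=y-x_j,\qquad a_j=\mu(T(y)+f,v_j),\qquad d_j=\delta(T(y),v_j).$$
Then $a_0>0$, and (2.1) gives $a_j>-\theta d_j$ for $j\in I$.

We claim that there are $J\subset I\cup\{0\}$ and weights $\lambda_j>0$ of sum one such that
$$\sum_{j\in J}\lambda_j\pi v_j=0,\qquad|J\cap I|\le k.\tag{3.4}$$
Take a minimal subset of $\{\pi v_i:i\in I\}$ whose convex hull contains $0$. If it has at most $k$ elements, we are done. Otherwise it is the vertex set of a $k$-simplex with $0$ in its interior. Then $-\pi v_0$ is a nonnegative combination of these vertices, and by Carathéodory's theorem for cones at most $k$ of them are needed. This proves (3.4).

Since $\sum\lambda_jx_j\in X_{\pi y}$, (3.2) yields
$$\sum_{j\in J}\lambda_j\langle g,v_j\rangle\le0\qquad(g\in T(y)+f).\tag{3.5}$$
As $a_0>0$, the set $J\cap I$ is nonempty. Choose $l\in J\cap I$ with $\lambda_ld_l$ largest, and choose $g\in T(y)+f$ maximizing $\langle g,v_l\rangle$. The left side of (3.5) is then at least
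$$\lambda_ld_l+\sum_{j\in J}\lambda_ja_j>\lambda_ld_l-\theta\sum_{j\in J\cap I}\lambda_jd_j\ge(1-k\theta)\lambda_ld_l\ge0 .$$
This contradicts (3.5). ∎

**REMARK.** 1. The case $\theta=0$, $s=\infty$ of Theorem 2 is Kum's theorem, and the proof of Theorem 2 is an adaptation of his.

2. Steps 1 and 2 of Theorem 3 follow the fixed point scheme used for quasi-variational inequalities (see Mosco [16]). The gain from $1/(k+1)$ to $1/k$ occurs in Step 3, where the assumed failure of solvability supplies one of the $k+1$ terms in Carathéodory's theorem.

## 4. Sharpness of the bounds

In this section $M=0$, and Hilbert spaces are identified with their duals. The domains are weakly compact, so the coercivity condition of Theorem 2 holds with $K=L=X$. The operators are Lipschitz in the Hausdorff metric and have compact convex values, so (H1) holds. By Kneser's minimax theorem [14], $y$ is then a solution if and only if a single $w\in T(y)$ satisfies $\langle w,y-x\rangle\le0$ for all $x$.

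Fix an integer $k\ge1$ and a real number $s\in[1,k]$, and let
$$P=\Big\{u\in[0,1]^k:\sum_ju_j\le k/s\Big\}.$$
This polytope contains the simplex $\Delta=co\{0,e_1,\dots,e_k\}$, and equals it when $s=k$. Let $\mathbf 1=(1,\dots,1)$ and $c=\mathbf 1/(1+s)$. For $u\in P$ we have
$$c-(u-c)/s=(\mathbf 1-u)/s\in P .$$
Hence $P$ and all its affine images have asymmetry at most $s$.

Let $B$ be the closed unit ball of $\ell_2$. Put $A(\zeta_n)=(\zeta_n/n^2)$ and $a=(1/n^2)$. The operator $A$ is positive and injective, and $a$ is not in its range. Consider
$$Y=[0,1]^k\times B^k,$$
with points $p=(\sigma,z)=(\sigma_1,\dots,\sigma_k,z_1,\dots,z_k)$. Define the bounded linear operator
$$\Lambda(\sigma,z)=\Big(\big(\langle a,z_j\rangle\big)_j,\ \big(Az_j-\sigma_ja\big)_j\Big).$$
Write $|\zeta|_A^2=\langle A\zeta,\zeta\rangle$ for $\zeta\in\ell_2$, and $|p|_A^2=\sum_j|z_j|_A^2$. Then $\langle\Lambda p,p\rangle=|p|_A^2$.

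Next, put
$$\rho(\zeta)=\max\{0,1-2\|\zeta\|\},\qquad\lambda_j(z)=\rho(z_j)\prod_{i<j}\big(1-\rho(z_i)\big).$$
The map $\lambda=(\lambda_1,\dots,\lambda_k)$ is Lipschitz and takes values in $\Delta\subset P$. For $0<\tau<\theta$, define
$$F(p,u)=\Lambda p+\big(\tau\mathbf 1-u-\theta\lambda(z),\,0\big),\qquad T_0(p)=\{F(p,u):u\in P\}.$$

**LEMMA 2.** (a) *For all $p,p'\in Y$,*
$$\mu(T_0(p),p'-p)+|p'-p|_A^2\le[T_0(p'),p'-p]_\theta .$$

(b) *If $p\in Y$, $u\in P$ and $\langle F(p,u),p-p'\rangle\le0$ for all $p'\in Y$, then $\|z_j\|=1$ and $u_j\ge\tau$ for every $j$.*

*Proof.* (a) Write $p'=(\sigma',z')$. For every $u\in P$,
$$\langle F(p',u)-F(p,u),p'-p\rangle=|p'-p|_A^2-\theta\langle\lambda(z')-\lambda(z),\sigma'-\sigma\rangle.\tag{4.1}$$
Since $\lambda(z),\lambda(z')\in P$, the last inner product is at most $\delta(P,\sigma'-\sigma)$, which equals $\delta(T_0(p'),p'-p)$. Now take the $u$ that minimizes $\langle F(p',u),p'-p\rangle$.

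(b) The inequality holds separately in each factor of $Y$. Testing the factor $z_j$ against $0$ gives
$$|z_j|_A^2\le\sigma_j\langle a,z_j\rangle .$$
If $\sigma_j=0$, then $z_j=0$. If $\sigma_j>0$, then $\langle a,z_j\rangle\ge0$. In this case also $\|z_j\|=1$, since an interior point would satisfy $Az_j=\sigma_ja$.

Suppose that some $\sigma_j$ vanishes, and take the least such $j$. Then $\lambda_j(z)=1$, and the $\sigma_j$-component of $F(p,u)$ is $\tau-u_j-\theta<0$. At the left endpoint of $[0,1]$ this component must be nonnegative, a contradiction.

So every $\sigma_j$ is positive, and $\lambda(z)=0$. Testing $\sigma_j$ against $0$ gives $\langle a,z_j\rangle+\tau-u_j\le0$. Hence $u_j\ge\tau$. ∎

**THEOREM 4.** *Let $k\ge1$ and $\theta>1/k$. On a closed bounded convex subset of a separable Hilbert space there is a Lipschitz $\theta$-semi-monotone multifunction that has no solution and whose values are translates of one $k$-simplex.*

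*Proof.* Take $s=k$ and $1/k<\tau<\theta$. By Lemma 2(a), $T_0$ is $\theta$-semi-monotone. By Lemma 2(b), a solution would give a point $u\in\Delta$ with $\sum u_j\ge k\tau>1$. ∎

To reach the bound of Theorem 2, we must let the values turn. We do this in an additional factor, using an affine variant of Kakutani's shift example [13]. (For affine operators without solutions, see also [9].) Let $V$ be the right shift on $\ell_2$, and let $b=(1/2,0,0,\dots)$. For $\xi\in B$ and $|t|\le1$, put
$$G(\xi,t)=(I-V)(\xi-b)+t\xi .$$
Since $\|V\|=1$, we have
$$\|G(\xi,t)\|\le4,\qquad\langle G(\xi',t)-G(\xi,t),\xi'-\xi\rangle\ge t\|\xi'-\xi\|^2.\tag{4.2}$$

**LEMMA 3.** *If $-1<t<0$, no $\xi\in B$ satisfies $\langle G(\xi,t),\xi-\xi'\rangle\le0$ for all $\xi'\in B$.*

*Proof.* Such a point satisfies $G(\xi,t)+\nu\xi=0$ for some $\nu\ge0$, with $\nu=0$ if $\|\xi\|<1$. Put $r=1+t+\nu>0$. Then $(rI-V)\xi=(I-V)b$, so
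$$\xi_1=\frac1{2r},\qquad\xi_n=\frac{1-r}{2r^n}\quad(n\ge2).$$
This sequence belongs to $\ell_2$ only if $r\ge1$, and then $\|\xi\|^2=1/(2r(r+1))\le1/4$. Hence $\nu=0$ and $r=1+t<1$, a contradiction. ∎

**THEOREM 5.** *Let $s\ge1$ be real, let $k=\lceil s\rceil$, and let $\theta>1/(1+s)$. On a closed bounded convex subset of a separable Hilbert space there is a Lipschitz $\theta$-semi-monotone multifunction that has no solution and whose values are $k$-dimensional polytopes of asymmetry at most $s$. If $s$ is an integer, the values are $k$-simplices.*

*Proof.* The condition becomes weaker as $\theta$ increases, so we may assume $\theta<1$. Choose $\tau$ with $1/(1+s)<\tau<\theta$, and put $\epsilon=(\theta-\tau)/16$.

**Step 1.** *The construction.*

The affine function
$$\ell(u)=1-\frac sk\sum_ju_j$$
maps $P$ into $[0,1]$, and $\ell(0)=1$. For $p=(\sigma,z)\in Y$, put
$$\omega(p)=\min_j\ \inf_{\|\zeta\|\le1/2}|z_j-\zeta|_A .$$
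Then
$$|\omega(p')-\omega(p)|\le|p'-p|_A\le\|p'-p\|.\tag{4.3}$$
The infima are attained by weak compactness, and $|\cdot|_A$ is a norm on $\ell_2$. Thus $\omega(p)>0$ if and only if $\|z_j\|>1/2$ for all $j$. In that case $\lambda(z)=0$.

Let $X=Y\times B$. For $x=(p,\xi)\in X$, define
$$\Phi(x,u)=\Big(F(p,u),\ \epsilon\,\omega(p)^2\,G\big(\xi,\ell(u)-\tau\big)\Big),\qquad T(x)=\{\Phi(x,u):u\in P\}.$$
The map $\Phi$ is affine and injective in $u$, and it is Lipschitz in $x$ uniformly in $u$. Hence $T$ is Lipschitz, and each value is an affine copy of $P$.

**Step 2.** *There is no solution.*

Suppose that $x=(p,\xi)$ is a solution, with $w=\Phi(x,u)$. Varying $p$ alone and using Lemma 2(b), we find that $\omega(p)>0$ and
$$0\le\ell(u)\le1-s\tau<\tau .$$
Varying $\xi$ alone now contradicts Lemma 3 with $t=\ell(u)-\tau$.

**Step 3.** *$T$ is $\theta$-semi-monotone.*

Let $x=(p,\xi)$ and $y=(p',\xi')$. Write $\omega=\omega(p)$, $\omega'=\omega(p')$ and $D=|p'-p|_A^2$. Since $\theta<1$, the quantity $[C,v]_\theta$ is a convex combination of the minimum and the maximum of $\langle\cdot,v\rangle$ on $C$.

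First suppose that $\omega\omega'=0$. Then $\omega^2+\omega'^2\le D$ by (4.3). By (4.2), the last factor contributes at most $8\epsilon\omega^2$ in absolute value to $\langle\Phi(x,u),y-x\rangle$, and at most $8\epsilon\omega'^2$ to $\langle\Phi(y,u),y-x\rangle$. Lemma 2(a) therefore gives
$$[T(y),y-x]_\theta-\mu(T(x),y-x)\ge D-8\epsilon D\ge0 .$$

Next suppose that $\omega,\omega'>0$. Let $u^-\in P$ minimize $\langle\Phi(y,\cdot),y-x\rangle$, and put $u=(1-\theta)u^-$. This is the convex combination of $u^-$ and $0\in P$ with weights $1-\theta$ and $\theta$. Hence
$$\langle\Phi(y,u),y-x\rangle\le[T(y),y-x]_\theta,\qquad\ell(u)\ge\theta.\tag{4.4}$$
Thus $t:=\ell(u)-\tau\ge16\epsilon$. Put $G=G(\xi,t)$, $G'=G(\xi',t)$ and $r=(\omega+\omega')\|\xi'-\xi\|$. By (4.2) and (4.3),
$$\begin{aligned}
\langle\omega'^2G'-\omega^2G,\xi'-\xi\rangle
&=\frac{\omega^2+\omega'^2}2\langle G'-G,\xi'-\xi\rangle+\frac{\omega'^2-\omega^2}2\langle G'+G,\xi'-\xi\rangle\\
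&\ge4\epsilon r^2-4|\omega'-\omega|\,r\\
&\ge-|\omega'-\omega|^2/\epsilon\ \ge\ -D/\epsilon .
\end{aligned}$$
Since $\lambda(z)=\lambda(z')=0$, (4.1) gives $\langle F(p',u)-F(p,u),p'-p\rangle=D$. Adding the two contributions, we obtain
$$\langle\Phi(y,u)-\Phi(x,u),y-x\rangle\ge0 .$$
Together with (4.4), this gives $\mu(T(x),y-x)\le[T(y),y-x]_\theta$. ∎

We record the consequences at the two ends of the scale.

**COROLLARY 2.** (1) *For every $\theta>0$, Kum's theorem becomes false when semi-monotonicity is replaced by $\theta$-semi-monotonicity. This is so even for translates of a single simplex as values.*

(2) *Assume* (H1) *and* (H2), *and let $X$ be weakly compact. Suppose only that for all $x,y\in X$ some $u\in T(x)$ and some $w\in T(y)$ satisfy $\langle w-u,y-x\rangle\ge0$. A solution exists if the values are parallel segments of bounded length. It may fail to exist if the values are segments of varying direction, or translates of one triangle.*

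*Proof.* For (1), use Theorem 4 with $k>1/\theta$. The condition in (2) is $1$-semi-monotonicity. Use Theorem 3 with $k=1$, Theorem 5 with $s=1$, and Theorem 4 with $k=2$, respectively. ∎

**REMARK.** 1. Even in the solvable range, the solution set need not be weakly sequentially closed. Take $T_0$ with $s=k$ and $0<\tau<\theta\le1/k$. For $0<t\le1$, let $\zeta_t$ minimize $\frac12|\zeta|_A^2-t\langle a,\zeta\rangle$ on $B$. As in Lemma 2, $\|\zeta_t\|=1$ and $|\zeta_t|_A^2\le t\|a\|$, so $\zeta_t\to0$ weakly as $t\to0$. For small $t$, the point $(t\mathbf 1,\zeta_t,\dots,\zeta_t)$ is a solution, with $u_j=\tau+\langle a,\zeta_t\rangle$. The weak limit $0$ of these points is not a solution, by Lemma 2(b). Thus Theorems 2 and 3 cover operators that are not pseudomonotone in the sense of Brézis.

2. Theorem 5 uses one polytope for each $s$. We have not decided whether $1/(1+s)$ is also the exact threshold for the affine images of every individual convex body of asymmetry $s$.

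## References

1. D. Aussel and N. Hadjisavvas, *On quasimonotone variational inequalities*, J. Optim. Theory Appl. **121** (2004), 445–450.
2. J. S. Bae, W. K. Kim and K. K. Tan, *Another generalization of Ky Fan's minimax inequality and its applications*, Bull. Inst. Math. Acad. Sinica **21** (1993), 229–244.
3. H. Brézis, *Équations et inéquations non linéaires dans les espaces vectoriels en dualité*, Ann. Inst. Fourier **18** (1968), 115–175.
4. F. E. Browder, *Nonlinear monotone operators and convex sets in Banach spaces*, Bull. Amer. Math. Soc. **71** (1965), 780–785.
5. M. S. R. Chowdhury and K. K. Tan, *Generalization of Ky Fan's minimax inequality with applications to generalized variational inequalities for pseudo-monotone operators and fixed point theorems*, J. Math. Anal. Appl. **204** (1996), 910–929.
6. X. P. Ding and K. K. Tan, *Generalized variational inequalities and generalized quasi-variational inequalities*, J. Math. Anal. Appl. **148** (1990), 497–508.
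7. Yu. A. Dubinskii, *Quasilinear elliptic and parabolic equations of arbitrary order*, Russian Math. Surveys **23** (1968), no. 1, 45–91.
8. K. Fan, *Fixed-point and minimax theorems in locally convex topological linear spaces*, Proc. Nat. Acad. Sci. U.S.A. **38** (1952), 121–126.
9. M. Frasca and A. Villani, *A property of infinite-dimensional Hilbert spaces*, J. Math. Anal. Appl. **139** (1989), 352–361.
10. I. L. Glicksberg, *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc. **3** (1952), 170–174.
11. B. Grünbaum, *Measures of symmetry for convex sets*, Proc. Sympos. Pure Math. **7** (1963), 233–270.
12. P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math. **115** (1966), 271–310.
13. S. Kakutani, *Topological properties of the unit sphere of a Hilbert space*, Proc. Imp. Acad. Tokyo **19** (1943), 269–271.
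14. H. Kneser, *Sur un théorème fondamental de la théorie des jeux*, C. R. Acad. Sci. Paris **234** (1952), 2418–2420.
15. S. Kum, *Remarks on variational inequalities and generalized quasi-variational inequalities*, J. Korean Math. Soc. **30** (1993), 433–446.
16. U. Mosco, *Implicit variational problems and quasi variational inequalities*, Lecture Notes in Mathematics **543**, Springer, 1976, 83–156.
17. J. Rieger and T. Weth, *On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces*, arXiv:1501.00380.
18. *Compact moduli of continuity and semibounded variation of nonlinear operators*, preprint, arXiv:2612.25675 (2026).
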